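# Structural Solvability of Multi-Bond Graphs: A Min–Max Theorem for All Bond Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-bond graph yields an explicit port-Hamiltonian model when its algebraic equations can be solved uniquely in terms of the storage efforts and the source inputs. Solvability depends on the bond dimension $N$ and on the matrix ratios of the transformers and gyrators, which often vary with the state. We determine what the graph alone implies, assuming positive definite linear resistors and mutually independent invertible ratios. For generic ratios, we prove a min–max formula whose certificates do not depend on $N$. It follows that a graph is generically solvable in no dimension, in exactly the even dimensions, or in the even dimensions and all odd ones from a threshold on. Every odd threshold occurs, and polynomially many arithmetic operations identify the case. For $N\ge2$, solvability for all invertible ratios, and hence for all modulations, is equivalent to the success of a simple propagation test. For $N=1$, the same question is complete for the universal theory of the reals. Two-ports with fixed scalar ratios are also allowed, subject to a cycle condition for the necessity of the propagation test.

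## 1 Introduction

**Motivation:** Most port-Hamiltonian design methods start from an explicit input-state-output port-Hamiltonian system (PHS). Pfeifer et al. [1] derive such a model from a multi-bond graph, provided that a rank condition holds at every state. This condition involves the $N\times N$ ratios of the transformers and gyrators. It must be checked again whenever a ratio, a modulation or the bond dimension changes.

A modeller would prefer to read the answer from the graph. Is a failure caused by unfortunate parameters, or by the interconnection? Can any modulation destroy the explicit model? Does a model that works in the plane also work in space?

The last question already has a negative answer for a massless charge on a spring in a magnetic field. Its equation $B\dot x+\nabla H(x)=0$, with $B=-B^\top$, can be solved for $\dot x$ when $N=2$ and $B\neq0$, but never when $N=3$. This paper describes all obstructions of this kind, and all other obstructions to generic solvability, by a single formula.

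**Related literature:** Implicit port-Hamiltonian models of bond graphs were obtained in [2], and explicit models of a class of single-bond graphs in [3]. Multi-bond graphs are treated in [1], and the elimination of dependent storages in [4]. These works take the ratios as given.

The traditional graphical tool is causality assignment [5]. Its relation to the solvability of scalar junction structures is studied in [6], and a version for vector bonds is given in [7]. Our propagation test treats the effort and flow of a bond separately, as in Gawthrop's bicausality [8]. It is also related to strong structural controllability [9] and zero forcing [10].

Generic solvability of *scalar* networks with gyrators is a matroid parity problem [11, 12]; see [13] for a recent discussion. Lovász [14] proved the basic min–max theorem. Geelen, Iwata and Murota [15] and Geelen and Iwata [16] extended it to delta-matroids and mixed skew-symmetric matrices. The case $N=1$ of our formula is a form of these results. They can also be applied to the scalar expansion of a multi-bond graph, but the resulting certificate belongs to one value of $N$.

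Two results on the dependence on $N$ are close to ours. For graphs consisting of 1-junctions with attached storages, joined by gyrators, the question reduces to Tutte's theorem on $b$-matchings [17]. Oki and Soma [18] showed that $2\times2$ blocks attain the non-commutative rank of a linear matroid parity matrix, which is the closest precedent for our even case. We know of no earlier result covering general junction structures in all dimensions.

**Contributions:** Under the assumptions of Section 2, we obtain:

1. a min–max formula for the generic defect of a multi-bond graph, with one family of certificates for all $N$;
2. a classification of the sets of dimensions in which a graph can be generically solvable, with a polynomial algorithm;
3. an exact test for solvability under all modulations when $N\ge2$, subject to a cycle condition on fixed gyrators;
4. a proof that the same question is coNP-hard for $N=1$.

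The proof of the formula does not use matching theory. It applies power conservation to the sensitivities of a solution with respect to the ratios.

**Paper organisation:** Section 2 states the problem and Section 3 the main theorem, which is proved in Section 4. Section 5 gives the algorithm, Section 6 examples, and Section 7 concludes. Appendix A collects the facts on Dirac structures that we use.

**Notation:** The unit vectors of $\mathbb R^N$ are $\epsilon_1,\dots,\epsilon_N$. For a subspace $V\subset\mathbb R^m$, the space $V\otimes\mathbb R^N$ consists of the $m$-tuples of $N$-vectors whose $N$ component tuples all lie in $V$. A property is *generic* if it holds outside a proper algebraic subset.

## 2 Problem definition

We use the elements of [1]. The exterior elements are storages (C), resistors (R) and sources (Sf, Se). The interior elements are 0-junctions, 1-junctions, transformers (TF) and gyrators (GY). Each exterior element has one bond, which joins it to an interior element. Bonds point into storages and resistors and out of sources. Every bond carries a flow and an effort in $\mathbb R^N$, and we consider the same graph $\mathcal G$ for all $N\ge1$.

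Transformers and gyrators are called *two-ports*. A two-port with incoming bond $j$, outgoing bond $k$ and ratio $X$ obeys

$$
\text{TF: } f_j=Xf_k,\quad e_k=X^\top e_j,
\qquad
\text{GY: } e_j=Xf_k,\quad e_k=X^\top f_j. \tag{1}
$$

**Assumption 2.1.** Each two-port is labelled *fixed* or *free*. A fixed two-port has ratio $\rho I_N$ for a given rational $\rho\ne0$. The ratios $X=(X_1,\dots,X_t)$ of the $t$ free two-ports range independently over the invertible real $N\times N$ matrices.

**Assumption 2.2.** The resistors obey $f_R=De_R$ with $D=D^\top\succ0$.

A modulated two-port is free. The fixed label covers, for instance, the unit gyrators by which inertias are represented as storages. The next assumption is needed for only one implication. It holds trivially if there are no fixed gyrators.

**Assumption 2.3.** Every undirected cycle of $\mathcal G$ that avoids the free two-ports contains an even number of fixed gyrators.

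The storages obey $\dot x=f_C$ and $e_C=\nabla H(x)$. With $u=(f_{Sf},e_{Se})$ and $y=(e_{Sf},f_{Se})$, the desired model is

$$
\begin{aligned}
\dot x&=(J-R)\nabla H+(G-P)u,\\
y&=(G+P)^\top\nabla H+(M+S)u.
\end{aligned}\tag{2}
$$

Here the matrices may depend on $x$, both $J$ and $M$ are skew-symmetric, and $\begin{pmatrix}R&P\\P^\top&S\end{pmatrix}$ is symmetric positive semi-definite. As in [1], the state consists of all storage variables.

Put $v=(e_C,u)$ and $w=(-f_C,y)$. The *network equations* are the laws of the interior elements and the resistors. They imply the power balance

$$
v^\top w=e_R^\top De_R. \tag{3}
$$

**Definition 2.4.** The graph is *regular at $X$* if the network equations have a solution for every $v$, and $v$ determines both $w$ and the variables at the free two-ports.

**Problem 2.5.** Decide from $\mathcal G$ for which $N$ the graph is regular at generic ratios, and for which $N$ it is regular at all invertible ratios.

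## 3 Main theoretical result

We first introduce the objects that appear in the theorem. At the free two-port $i$, write

$$
z_i=(a_i,b_i,c_i,d_i)=
\begin{cases}
(f_j,f_k,e_k,e_j)&\text{for a transformer},\\
(e_j,f_k,e_k,f_j)&\text{for a gyrator}.
\end{cases}
$$

Both laws in (1) then read

$$
a_i=X_ib_i,\qquad c_i=X_i^\top d_i. \tag{4}
$$

Let $\Lambda(X)$ be the space of all $z=(z_1,\dots,z_t)$ satisfying (4). It is a Dirac structure for the power form

$$
\langle z,z'\rangle=\sum_i\left(a_i^\top d_i'+a_i'^\top d_i-b_i^\top c_i'-b_i'^\top c_i\right).
$$

A *null solution* is a solution of the network equations with $v=0$. By (3), it has $e_R=f_R=0$. The *defect* $\kappa(X)$ is the dimension of the space of pairs $(w,z)$ that come from null solutions. It makes sense for singular ratios as well. Its minimum $\kappa_N$ over all real $X$ is attained generically, and hence at invertible ratios.

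Now consider the scalar equations ($N=1$) of the junctions and fixed two-ports, together with $v=0$ and $e_R=f_R=0$. Let $\mathcal N$ be the space of pairs $(w,z)$ that they admit. Let $W\subset\mathbb R^{4t}$ be its projection to $z$, and put $\nu=\dim\mathcal N-\dim W$. By power conservation, $W$ is isotropic. In dimension $N$ these equations are repeated componentwise, so

$$
\kappa(X)=N\nu+\dim\big((W\otimes\mathbb R^N)\cap\Lambda(X)\big). \tag{5}
$$

**Definition 3.1.** An *obstruction* $\mathcal O$ is a possibly empty family of disjoint sets of free two-ports, each equipped with a subspace of its scalar variables. Each set is of one of two kinds:

- a *one-way two-port* $\{i\}$, with the subspace $\{c_i=d_i=0\}$ or $\{a_i=b_i=0\}$ of $\mathbb R^4$;
- an *odd cluster* $K$, with a Dirac structure in $\mathbb R^{4|K|}$ whose projection to $(b_i,d_i)_{i\in K}$ has odd dimension.

Let $\sigma$ and $\omega$ count the sets of the two kinds. Let $U\subset\mathbb R^{4t}$ be the direct sum of the subspaces, with zeros at all other two-ports. Put

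$$
r=\dim U-\dim(U\cap W),\qquad \alpha(\mathcal O)=\nu+\sigma-r.
$$

An obstruction involves neither $N$ nor any free ratio. The same is true of the following test.

**Definition 3.2.** Start with the subspace $W$. Suppose exactly one coordinate of a pair $(a_i,b_i)$ or $(c_i,d_i)$ vanishes identically on the current subspace. Then pass to the subspace on which the other coordinate vanishes too. Repeat until no such pair remains, and call the result $W^*$. The graph *passes the propagation test* if $\nu=0$ and $W^*=0$.

**Theorem 3.3.** *Let $\mathcal G$ satisfy Assumptions 2.1 and 2.2.*

*(i) The graph is regular at $X$ if and only if $\kappa(X)=0$. Suppose $X(x)$ and $D(x)$ are smooth and $\mathcal G$ is regular at every $X(x)$. Then, for every $H$, the graph is described by a PHS (2) with smooth matrices.*

*(ii) For every $N\ge1$,*

$$
\boxed{\ \kappa_N=\max_{\mathcal O}\ \big\{N\,\alpha(\mathcal O)+(N\bmod 2)\,\omega(\mathcal O)\big\}.\ } \tag{6}
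$$

*(iii) Put $\alpha^*=\max_{\mathcal O}\alpha(\mathcal O)$. For even $N$, we have $\kappa_N=N\alpha^*$. On the odd integers, $\kappa_N-N\alpha^*$ is non-negative, non-increasing, and constant for $N\ge t$. The set of dimensions in which $\mathcal G$ is generically regular is therefore one of the following:*

- *the empty set;*
- *the even numbers;*
- *the even numbers and all odd $N\ge N_0$, for some odd $N_0\le t+1$.*

*All three cases occur, as does every odd value of $N_0$. The whole sequence $(\kappa_N)$ can be determined with a number of arithmetic operations polynomial in the size of $\mathcal G$.*

*(iv) If $\mathcal G$ passes the propagation test, it is regular at all invertible ratios in every dimension. Conversely, let Assumption 2.3 hold and let $N\ge2$. If $\mathcal G$ fails the test, there are invertible ratios at which it is not regular. For $N\ge3$, the signs of their determinants can be prescribed.*

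*(v) For $N=1$, deciding whether $\mathcal G$ is regular at all non-zero ratios is complete for the universal theory of the reals, and in particular coNP-hard. This holds already for graphs made of junctions, resistors, free gyrators and one storage.*

Formula (6) says that there are only two sources of generic degeneracy. At a one-way two-port, $2N$ variables are subject to only $N$ equations. An odd cluster is a closed lossless network whose equations are skew-symmetric, and they have odd size when $N$ is odd. The actual network imposes $r$ further scalar constraints on these blocks, each of which lowers the dimension by at most $N$.

In particular, a graph that is generically regular in some dimension is generically regular for $N=2$. One that is generically regular for $N=3$ is so for every $N\ge2$. Parts (iv) and (v) show that guarantees over all modulations are easier to decide for multi-bond graphs than for single-bond graphs.

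**Remark 3.4.** The sufficient condition of [1] requires full column rank of a matrix $(F_C\ E_{Sf}\ F_{Se})$. Its kernel consists, up to ordering, of the outputs $w$ of null solutions. Its rank deficiency is thus $\kappa(X)-\kappa^\circ(X)$, where $\kappa^\circ$ is the defect after all exterior elements have been replaced by resistors. Applying (6) to both graphs gives the generic value of this deficiency, even when the two-port variables are not unique.

**Remark 3.5.** Ratios are often restricted, for example to rotations, or shared between elements. The right-hand side of (6) then remains a lower bound on the defect, and passing the propagation test remains sufficient for regularity. The converse statements need the independence in Assumption 2.1.

## 4 Proof of Theorem 3.3

Section 4.1 proves part (i), and Sections 4.2 and 4.3 prove part (ii). Sections 4.4 to 4.6 treat the remaining parts.

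### 4.1 Regularity and the explicit model

Let $n_E$ and $n_R$ be the numbers of exterior elements and resistors. The junctions and fixed two-ports compose to a constant Dirac structure on the $n_E+2t$ ports of the exterior elements and free two-ports. A bond that joins two such ports directly counts as an identity connection.

This Dirac structure contributes $N(n_E+2t)$ equations for the $2N(n_E+2t)$ port variables. The free two-ports contribute $2Nt$ equations and the resistors $Nn_R$. Prescribing $v$ contributes another $N(n_E-n_R)$. We obtain a square linear system whose matrix is affine in $X$ and $D$. Its kernel has dimension $\kappa(X)$, which proves the first statement of (i).

If the matrix is invertible at every $x$, Cramer's rule gives $w=Q(x)v$ with $Q$ smooth. By (3), $Q+Q^\top\succeq0$. Define

$$
\tfrac12(Q-Q^\top)=\begin{pmatrix}-J&-G\\G^\top&M\end{pmatrix},
\qquad
\tfrac12(Q+Q^\top)=\begin{pmatrix}R&P\\P^\top&S\end{pmatrix}. \tag{7}
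$$

Substituting the storage laws gives (2). ∎

### 4.2 Obstructions bound the defect

For a set $K$ of free two-ports, let $E_K=(\mathbb R^N)^{4|K|}$ be the space of their variables. Let $\Lambda_K(X)\subset E_K$ be defined by (4).

In the coordinates $p=(d_i,b_i)_i$ and $q=(a_i,-c_i)_i$, the power form is $p^\top q'+p'^\top q$. Equation (4) becomes

$$
q=\Sigma(X)p,\qquad
\Sigma(X)=\operatorname{blkdiag}\begin{pmatrix}0&X_i\\-X_i^\top&0\end{pmatrix}. \tag{8}
$$

Let $U_K$ be a scalar Dirac structure whose projection to $(b_i,d_i)_{i\in K}$ has dimension $m$. Since $\Sigma(X)$ is skew-symmetric, Lemma A.1 gives

$$
\dim\big((U_K\otimes\mathbb R^N)\cap\Lambda_K(X)\big)\equiv Nm\pmod2. \tag{9}
$$

**Lemma 4.1.** *For every obstruction and every $X$, we have $\kappa(X)\ge N\alpha+(N\bmod2)\,\omega$.*

*Proof.* Each one-way two-port contributes $N$ dimensions to $(U\otimes\mathbb R^N)\cap\Lambda(X)$. By (9), each odd cluster contributes at least $N\bmod2$. The space $(U\cap W)\otimes\mathbb R^N$ has codimension $Nr$ in $U\otimes\mathbb R^N$. Now apply (5). ∎

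### 4.3 Decomposition of the generic null solutions

We now construct an obstruction that attains the bound. The construction uses only the span of the generic null solutions, so it inherits every symmetry of the equations.

Let $\mathcal W\subset(\mathbb R^N)^{4t}$ be any isotropic subspace, and put $Z(X)=\mathcal W\cap\Lambda(X)$. Let $k$ be the least dimension of $Z(X)$, and let $\Omega$ be the open dense set on which it is attained. Define

$$
\mathcal S=\sum_{X\in\Omega}Z(X).
$$

**Proposition 4.2.** *There are disjoint sets of free two-ports, each equipped with a subspace, of the following two kinds:*

- *$\sigma$ singletons $\{i\}$, with $\tilde U_i=\{c_i=d_i=0\}$ or $\tilde U_i=\{a_i=b_i=0\}$ in $E_{\{i\}}$;*
- *$\omega$ clusters $K$, for which the projection $\tilde U_K$ of $\mathcal S$ to $E_K$ is a Dirac structure that meets $\Lambda_K(X)$ in a line for some $X$.*

*The direct sum $\tilde U$ of these subspaces contains $\mathcal S$, and*

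$$
k=N\sigma+\omega-(\dim\tilde U-\dim\mathcal S). \tag{10}
$$

*Proof.* We may assume $k>0$. The space $Z(X)$ is isomorphic to the kernel of a matrix that is affine in $X$. It therefore has a rational basis near each point of $\Omega$.

The spaces $Z(X)$ over any non-empty open subset of $\Omega$ already span $\mathcal S$. Indeed, a linear functional vanishes on $Z(X)$, for $X\in\Omega$, exactly when certain minors vanish. These are polynomials in $X$.

We work on a product $O=O_1\times\dots\times O_t\subset\Omega$ of open balls on which a rational basis exists. We shrink $O$ finitely many times, so that the non-zero rational functions selected below have no zeros on it. A *section* is a smooth map $z$ on $O$ with $z(X)\in Z(X)$.

*Step 1: two power identities.* Let $\Xi=(\Xi_i)$ be a direction in the space of ratios, and let $\partial_\Xi$ be the derivative in that direction. Write $\Xi z$ for the vector with components $(\Xi_ib_i,\,0,\,\Xi_i^\top d_i,\,0)$. For arbitrary vectors $z,z'$ and directions $\Xi,\Upsilon$,

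$$
\langle\Xi z,\Upsilon z'\rangle=0,\qquad
\langle\Xi z,z'\rangle=\sum_i\left(d_i'^\top\Xi_ib_i-d_i^\top\Xi_ib_i'\right)=-\langle\Xi z',z\rangle. \tag{11}
$$

For a section $z$, differentiating (4) gives

$$
\partial_\Xi z-\Xi z\in\Lambda(X),\qquad
\partial_\Xi\partial_\Upsilon z-\Xi\,\partial_\Upsilon z-\Upsilon\,\partial_\Xi z\in\Lambda(X). \tag{12}
$$

All derivatives of $z$ lie in $\mathcal S\subset\mathcal W$, and both $\mathcal W$ and $\Lambda(X)$ are isotropic. Pair $\partial_\Xi z-\Xi z$ first with $z'\in Z(X)$ and then with $\partial_\Upsilon z-\Upsilon z$. This yields

$$
\langle\Xi z,z'\rangle=0, \tag{13}
$$

$$
\langle\Xi z,\partial_\Upsilon z\rangle+\langle\Upsilon z,\partial_\Xi z\rangle=0. \tag{14}
$$

Identity (13) is the usual first-order condition at a matrix of maximal rank [19]. Identity (14) is Tellegen's theorem applied to two sensitivities, in the spirit of [20].

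*Step 2: classification of the two-ports.* Call $i$ *idle* if both $b_i$ and $d_i$ vanish on $\mathcal S$. Call it *one-way* if exactly one of them does, and *active* otherwise.

By (4), the whole component $z_i$ vanishes on $\mathcal S$ when $i$ is idle. When $i$ is one-way, the projection of $\mathcal S$ lies in one of the two subspaces in the statement. We take that subspace as $\tilde U_i$.

Fix a rational section $z$ for which each $b_i$ and $d_i$ that does not vanish on $\mathcal S$ is non-zero throughout $O$. A generic constant combination of the basis sections has this property after shrinking $O$.

Let $i$ be active and let $z'$ be any vector. By (11), the following are equivalent:

$$
\langle\Xi z,z'\rangle=0\ \text{ for all $\Xi$ supported at } i
\quad\Longleftrightarrow\quad
d_i'b_i^\top=d_ib_i'^\top
\quad\Longleftrightarrow\quad
(b_i',d_i')\in\mathbb R\,(b_i,d_i). \tag{15}
$$

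Together with (13) and (4), this shows that $Z(X)$ projects onto the line $\mathbb Rz_i(X)$ at $i$.

*Step 3: clusters.* Put $g(\Xi,\Upsilon)=\langle\Xi z,\partial_\Upsilon z\rangle$. By (14), $g$ is skew-symmetric. Call distinct active two-ports $i,j$ *adjacent* if $g(\Xi,\Upsilon)\not\equiv0$ for some $\Xi$ supported at $i$ and some $\Upsilon$ supported at $j$. For each adjacent pair, fix such directions and shrink $O$ so that this function has no zeros. The *clusters* are the connected components of the adjacency graph.

We claim that, for each cluster $K$, the projection of $Z(X)$ to $E_K$ is a line that depends only on $X_K=(X_i)_{i\in K}$.

Let $i\in K$ and $j\notin K$, and let $\Xi$ and $\Upsilon$ be supported at $i$ and $j$. Then $g(\Xi,\Upsilon)=0$. For active $j$, this holds by definition. For any other $j$, one of $b_j,d_j$ vanishes on $\mathcal S$, so $g(\Upsilon,\Xi)=0$ by (11).

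By (15), $\partial_\Upsilon(b_i,d_i)$ is therefore a multiple of $(b_i,d_i)$. Choose a coordinate $\varphi_i$ of $b_i$ such that $\varphi_i(z)$ has no zeros on $O$. The normalised vector $\zeta_i=z_i/\varphi_i(z)$ then depends only on $X_K$. Every section $z'$ satisfies $z_i'=\varphi_i(z')\zeta_i$.

Now take adjacent $i,j\in K$ with their fixed directions, and apply (14) to $z'$. Since $\langle\Xi\zeta_i,\zeta_i\rangle=0$, and likewise at $j$, we obtain

$$
\varphi_i(z')^2\,\langle\Xi\zeta_i,\partial_\Upsilon\zeta_i\rangle
+\varphi_j(z')^2\,\langle\Upsilon\zeta_j,\partial_\Xi\zeta_j\rangle=0. \tag{16}
$$

Both brackets are non-zero and depend only on $X_K$. Taking $z'=z$ shows that $\rho=\varphi_j(z)/\varphi_i(z)$ has a square depending only on $X_K$. By continuity, so does $\rho$ itself.

Equation (16) also gives $\varphi_j(z')=\pm\rho\,\varphi_i(z')$ on $Z(X)$. A vector space is not the union of two proper subspaces, so one sign holds throughout. The vector $z$ shows that it is the positive sign. Following a spanning tree of $K$ proves the claim.

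*Step 4: each cluster carries a Dirac structure.* Let $X,X'\in O$ agree outside $K$. Outside $K$, the components of $z(X)$ and $z(X')$ obey the same laws (4), so they are orthogonal. Hence

$$
\langle z_K(X),z_K(X')\rangle=\langle z(X),z(X')\rangle=0.
$$

By Step 3, the vectors $z_K$ obtained by varying only $X_K$ span $\tilde U_K$. Thus $\tilde U_K$ is isotropic.

Fix $X\in O$ and let $\xi\in\tilde U_K^\perp\cap\Lambda_K(X)$, extended by zeros outside $K$. This vector is orthogonal to $\Lambda(X)$ and to all derivatives of $z$. The first relation in (12) gives $\langle\Xi z,\xi\rangle=0$ for all $\Xi$. By (15), $\xi_i=\tau_iz_i$ for scalars $\tau_i$, $i\in K$.

For adjacent $i,j$ with their fixed directions, the second relation in (12) and (11) give

$$
0=\langle\Xi\,\partial_\Upsilon z,\xi\rangle+\langle\Upsilon\,\partial_\Xi z,\xi\rangle
=(\tau_j-\tau_i)\,g(\Xi,\Upsilon).
$$

All the $\tau_i$ are therefore equal, and

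$$
\tilde U_K^\perp\cap\Lambda_K(X)=\tilde U_K\cap\Lambda_K(X)=\mathbb Rz_K(X).
$$

Write $\dim E_K=2n$. The space $\tilde U_K+\Lambda_K(X)$ has dimension $\dim\tilde U_K+n-1$. Its orthogonal complement is $\tilde U_K^\perp\cap\Lambda_K(X)$, which has dimension one. It follows that $\dim\tilde U_K=n$, so $\tilde U_K$ is a Dirac structure.

*Step 5: counting.* Fix $X\in O$ and put $Z'=\tilde U\cap\Lambda(X)$. By Step 4, $\dim Z'=N\sigma+\omega$. Also $\mathcal S\cap Z'=Z(X)$. Equation (10) will follow once we show that $\mathcal S+Z'=\tilde U$.

Let $B$ be a cluster or a one-way singleton, and let $X'\in O$ agree with $X$ outside $B$. By Step 3, the components of $z(X')$ outside $B$ lie in $Z'$. Therefore

$$
z_B(X')\in\mathcal S+Z'. \tag{17}
$$

For a cluster, these vectors span $\tilde U_B$.

For a singleton $B=\{i\}$, suppose that $\tilde U_i=\{c_i=d_i=0\}$; the other case is symmetric. Take $X'=X+\tau\Xi$ with $\Xi$ supported at $i$. Subtract $(X_ib_i(X'),b_i(X'),0,0)\in Z'$ from (17), divide by $\tau$, and let $\tau\to0$. This gives

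$$
(\Xi_ib_i(X),0,0,0)\in\mathcal S+Z'.
$$

Since $b_i(X)\ne0$ and $\Xi_i$ is arbitrary, all vectors $(a,0,0,0)$ lie in $\mathcal S+Z'$. Together with the vectors $(X_ib,b,0,0)\in Z'$, they span $\tilde U_i$. ∎

*Proof of (ii).* Apply Proposition 4.2 to $\mathcal W=W\otimes\mathbb R^N$. For an orthogonal $N\times N$ matrix $T$, multiply every $N$-vector by $T$ and replace each $X_i$ by $TX_iT^\top$. This preserves $\mathcal W$ and the laws (4). Hence it preserves $\Omega$ and $\mathcal S$.

Orthogonal matrices span $\mathbb R^{N\times N}$, so $\mathcal S$ is invariant under every matrix acting on the $N$ components. Thus

$$
\mathcal S=\mathcal S_0\otimes\mathbb R^N\quad\text{for some subspace }\mathcal S_0\subset W.
$$

Each projection $\tilde U_K$ is consequently of the form $U_K\otimes\mathbb R^N$, where $U_K$ is a scalar Dirac structure. It meets some $\Lambda_K(X)$ in a line. By (9), clusters can therefore occur only for odd $N$, and each of them is an odd cluster.

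We have obtained an obstruction with $\tilde U=U\otimes\mathbb R^N$ and $\mathcal S_0\subset U\cap W$. Equations (5) and (10) give

$$
\kappa_N=N\nu+N\sigma+\omega-N(\dim U-\dim\mathcal S_0)\le N\alpha+(N\bmod2)\,\omega.
$$

Lemma 4.1 is the reverse inequality. ∎

### 4.4 Dependence on the bond dimension

The empty obstruction shows that $\alpha^*\ge0$. For even $N$, formula (6) reads $\kappa_N=N\alpha^*$. For odd $N$, it reads

$$
\kappa_N-N\alpha^*=\max_{\mathcal O}\big\{\omega(\mathcal O)-N(\alpha^*-\alpha(\mathcal O))\big\}.
$$

This expression is non-negative and non-increasing in $N$. Since $\omega\le t$, obstructions with $\alpha<\alpha^*$ contribute at most zero when $N\ge t$. The expression is then constant. The classification follows, and Section 6 realises every case.

To determine all $\kappa_N$, it suffices to compute $\kappa_2$ and the values for odd $N\le t+1$. We use the following result.

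> **Fact** [15, 16]. Let $A$ be a rational skew-symmetric matrix. Let $T$ be a skew-symmetric matrix whose non-zero entries above the diagonal are distinct indeterminates. The generic rank of $A+T$ can be computed with polynomially many arithmetic operations.

The fact also applies to matrices $A+\sum_l x_l(\beta_l\gamma_l^\top-\gamma_l\beta_l^\top)$ with rational vectors $\beta_l,\gamma_l$. Indeed, after inverting the indeterminates, such a matrix is the Schur complement of $T$ in

$$
\begin{pmatrix}A&B\\-B^\top&T\end{pmatrix},
\qquad B=(\beta_1\ \gamma_1\ \beta_2\ \gamma_2\ \cdots),
$$

where $T$ is block diagonal with generic skew-symmetric $2\times2$ blocks.

Apply Lemma A.1 to $W\otimes\mathbb R^N$, using (8) and a basis of $Y_1$ that extends a basis of $Y_0$. It identifies the intersection in (5) with $\ker L(X)\cap\ker\Pi$. Here $L(X)$ is a skew-symmetric matrix of the form just described, and $\Pi$ is the diagonal projector onto the coordinates outside $Y_0$. Consider

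$$
\hat L=\begin{pmatrix}L(X)&\Theta\\-\Theta&-L(X')\end{pmatrix}.
$$

The ratios $X'$ are an independent copy of $X$, and $\Theta$ is diagonal with new indeterminates on the support of $\Pi$. The fact applies to $\hat L$.

The kernel of $\hat L$ contains the product of $\ker L(X)\cap\ker\Pi$ and $\ker L(X')\cap\ker\Pi$. For $X'=X$ and $\Theta=\Pi$, it equals that product. To see this, note that a kernel vector $(p,p')$ satisfies $(L\pm\Pi)(p\pm p')=0$. By skew-symmetry, $(L\pm\Pi)s=0$ implies $s^\top\Pi s=0$, and hence $\Pi s=Ls=0$.

The generic nullity of $\hat L$ is therefore $2(\kappa_N-N\nu)$. All matrices have polynomial size for the required values of $N$. This proves (iii). ∎

### 4.5 Regularity at all ratios

Let the ratios be invertible. By (4), $a_i=0$ if and only if $b_i=0$, and $c_i=0$ if and only if $d_i=0$. By induction over the propagation steps, the vector $z$ of every null solution lies in $W^*\otimes\mathbb R^N$. A graph that passes the test therefore has $\kappa(X)=0$.

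For the converse, let Assumption 2.3 hold and let $N\ge2$. If $\nu>0$, no ratios are regular. We may thus suppose that $W^*\ne0$.

Colour the flow and effort of every bond with different colours, 1 and 2. At a junction or a fixed transformer, give all flows the same colour. At a fixed gyrator, give the two flows different colours. Assumption 2.3 is exactly what is needed for such a colouring to exist.

Every equation of a junction or fixed two-port now involves only one colour. The other conditions defining $W^*$ set single variables to zero. Hence $W^*$ contains the two colour components $\zeta^{(1)}$ and $\zeta^{(2)}$ of each of its vectors $\zeta$.

Choose $\zeta\in W^*$ so that a coordinate vanishes at $\zeta$ only if it vanishes on all of $W^*$. Put

$$
z=\zeta^{(1)}\otimes\epsilon_1+\zeta^{(2)}\otimes\epsilon_2\in W\otimes\mathbb R^N.
$$

At a free two-port, $a_i$ and $d_i$ belong to one bond, and $b_i$ and $c_i$ to the other. Therefore

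$$
z_i=(\hat a\,\epsilon_m,\ \hat b\,\epsilon_l,\ \hat c\,\epsilon_{l'},\ \hat d\,\epsilon_{m'}),
\qquad \{l,l'\}=\{m,m'\}=\{1,2\},
$$

with scalars $\hat a,\hat b,\hat c,\hat d$. Since propagation has stopped, $\hat a$ and $\hat b$ vanish together, and so do $\hat c$ and $\hat d$. Reading $0/0$ as $1$, define

$$
X_i=\frac{\hat a}{\hat b}\,\epsilon_m\epsilon_l^\top+\frac{\hat c}{\hat d}\,\epsilon_{m'}\epsilon_{l'}^\top+\sum_{j=3}^N\epsilon_j\epsilon_j^\top. \tag{18}
$$

This matrix is invertible, and (4) holds. Since $z\ne0$, we have $\kappa(X)>0$. For $N\ge3$, changing the sign of the term $\epsilon_3\epsilon_3^\top$ changes the sign of $\det X_i$ and preserves (4). This proves (iv). ∎

### 4.6 Hardness for single-bond graphs

Failure of regularity at some non-zero ratios is expressed by an existential sentence over the reals of polynomial size. We show that it is also $\exists\mathbb R$-hard.

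Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\mathbb R$-complete [21]. Replace each unknown by the difference of two new unknowns. Rearrange the equation so that both sides have non-negative coefficients, and add $1$ to both sides. Evaluate the two sides by additions and multiplications, starting from $x_0=1$ and the unknowns. Multiplication by $x_0$ serves to copy values and to equate the two results.

We obtain a system of polynomial size in $x_0=1,x_1,\dots,x_n$, with $n\geq1$, whose equations are

$$
x_ix_j=x_l,\qquad\text{or}\qquad x_i+x_j=x_l\quad(i,j,l\text{ distinct}). \tag{19}
$$

Any real solution gives a zero of the polynomial. Conversely, a zero gives a solution in which all variables are positive. It is therefore $\exists\mathbb R$-hard to decide whether (19) has a solution with all $x_i\ne0$.

We build a bond graph whose null solutions encode such solutions. For $i=0,\dots,n$, take a 1-junction $\Phi_i$ with flow $\varphi_i$ and a 0-junction $\Psi_i$ with effort $\eta_i$. Attach the storage to $\Phi_0$. We use three gadgets, recalling that every resistor has zero flow and effort in a null solution.

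*Adders.* For each equation $x_i+x_j=x_l$, take a 0-junction carrying a resistor. Give it bonds from $\Phi_i$ and $\Phi_j$ and a bond to $\Phi_l$. It has zero effort and imposes $\varphi_i+\varphi_j=\varphi_l$.

*Probes.* A probe for $g$ is a 0-junction joined to $\Psi_g$ through a 1-junction carrying a resistor. The probe has effort $\eta_g$ and exchanges no flow with $\Psi_g$.

*Links.* The link $(g,h;g',h')$ contains a directed path

$$
\Phi_{h'}\to\text{new probe for }g\to\mathrm{GY}\to\text{new probe for }g'\to\Phi_h.
$$

It also contains a second copy of this path, with its own probes and gyrator, in which the first and last bonds are reversed. With ratio $X$, the first gyrator imposes

$$
\eta_g=X\varphi_h,\qquad \eta_{g'}=X\varphi_{h'}. \tag{20}
$$

The second imposes the same equations when its ratio is $-X$. The efforts that the two paths exert on $\Phi_h$ and $\Phi_{h'}$ cancel. Thus, with its ratios chosen freely, the link imposes exactly that (20) holds for some $X\ne0$.

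Insert the links $(i,i;0,0)$ and $(i,0;i,0)$ for every $i\ge1$. For each equation $x_ix_j=x_l$, insert the link $(l,j;i,0)$. The resulting graph is connected and has polynomial size.

If $\varphi_0=0$, the first two families of links force all $\eta_i$ and $\varphi_i$ to vanish, so $(w,z)=0$. If $\varphi_0\ne0$, they force all these variables to be non-zero and give

$$
x_i:=\varphi_i/\varphi_0=\eta_i/\eta_0.
$$

The adders then give the sums in (19). The link $(l,j;i,0)$ gives $\eta_l/\eta_i=\varphi_j/\varphi_0$, which is $x_l=x_ix_j$.

Conversely, given a solution of (19) with non-zero entries, put $\varphi_i=\eta_i=x_i$ and read the ratios from (20). All junction balances hold, so this is a non-zero null solution. This proves (v). ∎

## 5 Main practical result

The proof gives the following procedure. Its classification steps need no symbolic modulation and no value of $N$, and they use polynomially many arithmetic operations.

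**Algorithm 1.**

*Input:* a bond graph satisfying Assumptions 2.1 and 2.2.

1. Compute $\mathcal N$, $W$ and $\nu$ by Gaussian elimination.
2. Run the propagation test. If it is passed, report "regular for all dimensions and all invertible ratios" and go to step 6.
3. If Assumption 2.3 holds and $W^*\neq0$, report the ratios (18), at which regularity fails for $N\ge2$.
4. Compute $\kappa_2$ as in Section 4.4. If $\kappa_2>0$, report "never regular" and stop.
5. Compute $\kappa_N$ for odd $N\le t+1$. Report the least such $N$ with $\kappa_N=0$ as the threshold $N_0$. If there is none, report "even dimensions only".
6. For given $N$ and regular ratios, solve the square system of Section 4.1 and return the PHS (7).

A successful propagation test also supplies an order of evaluation.

**Corollary 5.1.** *Suppose $\mathcal G$ passes the propagation test. Then $w$ and $z$ can be computed from $v$, $e_R$ and $f_R$ by one sequence of substitutions, valid for all $N$. It uses only rational linear combinations and multiplication by $X_i^{\pm1}$ and $(X_i^\top)^{\pm1}$.*

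*Proof.* Consider a coordinate that vanishes on the current subspace of the test. On the solutions of the junction and fixed two-port equations, it is a linear combination of $v$, $e_R$, $f_R$ and the coordinates set to zero in earlier steps. Its partner is then obtained from (4). At the end, $\nu=0$ and $W^*=0$, so every coordinate of $(w,z)$ is such a combination. ∎

Combine this with part (iv), under Assumption 2.3 and for $N\ge2$. A resistor-free graph that is regular under all modulations can be evaluated without any algebraic loop through its free two-ports.

## 6 Academic examples

**No dimension.** Two storages on one 0-junction give $\nu=1$ and $\kappa_N=N$.

**Even dimensions only.** Define a *cell* to be a 1-junction with a storage and a free gyrator whose two bonds are both attached to that junction. With ratio $Y$, its equation is

$$
(Y-Y^\top)\dot x+\nabla H(x)=0.
$$

This is the example from the introduction. Here $W=\{a=c,\ b=d\}$ is itself an odd cluster, and $\kappa_N=N\bmod2$.

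**An arbitrary threshold.** Let $k$ be odd. Take $k$ cells and a hub, which is a 1-junction with a storage. Connect the hub to cell $l$ by a free gyrator with ratio $V_l$. With hub flow $\varphi_0$ and cell flows $\varphi_l$, the null solutions satisfy

$$
(Y_l-Y_l^\top)\varphi_l=V_l^\top\varphi_0\quad(l=1,\dots,k),
\qquad
\sum_{l=1}^kV_l\varphi_l=0. \tag{21}
$$

Take the $k$ cell gyrators as odd clusters, and the $k$ connecting gyrators as one-way two-ports with $c=d=0$. The network imposes $k$ flow equalities and one effort balance on this space. Hence $\sigma=\omega=k$, $r=k+1$ and $\alpha=-1$. By (6),

$$
\kappa_N\ge k-N\qquad\text{for odd }N.
$$

For $N=k$, choose $V_l=\epsilon_l\epsilon_l^\top$, and choose $Y_l-Y_l^\top$ with kernel $\mathbb R\epsilon_l$. Multiplying the $l$-th equation in (21) by $\epsilon_l^\top$ gives $\epsilon_l^\top\varphi_0=0$, so $\varphi_0=0$. Then $\varphi_l\in\mathbb R\epsilon_l$, and the last equation forces every $\varphi_l$ to vanish. Thus $\kappa_k=0$ and $N_0=k$.

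For $k=5$, this graph is generically regular in every dimension except $N=1$ and $N=3$. In these two dimensions, no choice of ratios makes it regular.

**A scalar guarantee that does not extend.** Join two cells by a free gyrator with ratio $V$. The null solutions satisfy

$$
(Y_0-Y_0^\top)\varphi_0+V\varphi_1=0,\qquad (Y_1-Y_1^\top)\varphi_1=V^\top\varphi_0.
$$

For $N=1$, the graph is regular at all non-zero ratios. For $N=2$, let $T$ be the rotation by a right angle, and take $Y_0=Y_1=I+T/2$ and $V=I$. Every pair $(\varphi_0,-T\varphi_0)$ is then a null solution. The graph therefore fails the propagation test, which shows that the restriction $N\ge2$ in part (iv) is needed.

## 7 Conclusion

For multi-bond graphs with independent ratios and positive definite resistors, generic regularity is governed by one min–max formula in all dimensions. The bond dimension matters only through its parity and one threshold. Under the cycle condition on fixed gyrators, regularity for all modulations is decided by propagation when $N\ge2$. For $N=1$, that question is complete for the universal theory of the reals.

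Exact criteria for ratios that are shared between elements or restricted to rotations are not obtained here. For such graphs, the obstructions and the propagation test give the one-sided guarantees of Remark 3.5.

## Appendix A: Dirac structures

Equip $\mathbb R^m\times\mathbb R^m$ with the form $\langle(p,q),(p',q')\rangle=p^\top q'+p'^\top q$. A subspace $\mathcal W$ is *isotropic* if $\mathcal W\subset\mathcal W^\perp$. It is a *Dirac structure* if, in addition, it has dimension $m$, so that $\mathcal W=\mathcal W^\perp$. Connecting finite-dimensional constant Dirac structures along bonds and eliminating the connected variables gives a Dirac structure on the remaining ports [22].

The following normal form is standard for Dirac structures. We include the proof for isotropic subspaces.

**Lemma A.1.** *Let $\mathcal W$ be isotropic, and let $Y_0\subset Y_1$ be the projections of $\mathcal W$ and $\mathcal W^\perp$ to the $p$-coordinates. There is an alternating bilinear form $A$ on $Y_1$ with the following property. For every skew-symmetric matrix $\Sigma$,*

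$$
\mathcal W\cap\{q=\Sigma p\}\ \cong\ \{p\in Y_0\mid(\Sigma p)^\top p'-A(p,p')=0\ \text{ for all }p'\in Y_1\}.
$$

*If $\mathcal W$ is a Dirac structure, this space has dimension congruent to $\dim Y_0$ modulo $2$.*

*Proof.* Since $\mathcal W=(\mathcal W^\perp)^\perp$, a vector $(0,q)$ lies in $\mathcal W$ exactly when $q^\top Y_1=0$. For $(p,q)\in\mathcal W$, the restriction of $q^\top$ to $Y_1$ therefore depends only on $p$, and does so linearly. Call it $A(p,\cdot)$. Then

$$
\mathcal W=\{(p,q)\mid p\in Y_0,\ q^\top p'=A(p,p')\text{ for all }p'\in Y_1\}.
$$

Isotropy gives $A(p,p)=0$ on $Y_0$, so $A$ extends to an alternating form on $Y_1$. Substituting $q=\Sigma p$ proves the first claim.

For a Dirac structure, $Y_0=Y_1$. The space in question is then the radical of an alternating form on $Y_0$, and such a radical has even codimension. ∎
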